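# Sliding-Midpoint kd-Trees for Random Data and Queries on a $k$-Flat: The Worst-Case Exponent of the Dimension Is $\Theta(k^2)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maneewongvatana and Mount showed that, for random points on a $k$-flat in $\mathbf{R}^d$, a ball of typical nearest neighbor radius meets $O(d^{k+2})$ leaves of a kd-tree in expectation. Their tree uses a "canonical" splitting rule designed for the proof. They conjectured a similar bound for the sliding-midpoint rule used in practice.

We show that this rule does adapt to low dimensional data, but not at the conjectured rate. If data and query are drawn independently from a convex subset of any $k$-flat, with densities bounded above and below, then exact nearest neighbor search visits $d^{O(k^2)}$ leaves in expectation, for every sample size. As the sample size tends to infinity, the same bound holds on finite unions of smooth $k$-dimensional surfaces in general position.

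The quadratic exponent is necessary for flats. For large $k$ and $d\ge Ck^2$, there are a flat, a sample size and a root cube for which uniform data and queries cost $(d/k^2)^{\Omega(k^2)}$ leaves, with ties broken by coordinate index. Randomness of the query is also necessary: a fixed query can visit $2^{d-4}$ leaves with uniform data on a plane.

**Keywords:** Nearest neighbor searching, kd-trees, sliding-midpoint rule, intrinsic dimension, expected-case analysis, lower bounds.

## 1 Introduction

The kd-tree stores $n$ points of $\mathbf{R}^d$ in $O(dn)$ space. It often answers nearest neighbor queries much faster than its general bounds, which are exponential in $d$, would suggest. The usual explanation is that real data have a small intrinsic dimension $k$, and that the tree exploits this automatically.

Maneewongvatana and Mount [MM01] set out to prove this for the *sliding-midpoint* rule of the ANN library [MA97]. This rule bisects the longest side of a cell. If one half is empty, it moves the cut until the cut touches the data. After such a slide, later midpoints depend on the data, so different subtrees use different hyperplanes. To avoid this, they introduced a *canonical* variant whose attempted cuts all come from one dyadic grid. For that variant, and random data on a $k$-flat, they proved that a ball of typical nearest neighbor radius meets $O(d^{k+2})$ leaves in expectation, wherever on the flat it is centered. They conjectured that similar bounds hold for the original rule.

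We settle this conjecture. There are three parts to the answer.

First, the original rule does escape exponential dependence on $d$ when the query is random. For data and queries of bounded density on a convex subset of a $k$-flat, the expected number of leaves visited is $O(d^{k^2+2k})$ for each fixed $k$ (Theorem 4.1). This holds for every flat, sample size, root box and Minkowski metric. It concerns the true nearest neighbor ball and includes boundary effects. In the limit of large samples it extends to any finite number of curved clusters in general position, with a bound independent of their number and curvature (Theorem 5.1).

Second, the conjectured bound is false, and so is every bound of the form $d^{O(k)}$. For large $k$ and $d\ge Ck^2$, we construct uniform data and queries that cost $(d/k^2)^{\Omega(k^2)}$ leaves (Theorem 6.1). Thus the worst-case exponent of $d$ is $\Theta(k^2)$, and the cost can reach $2^{\Omega(d)}$ when $k$ is only of order $\sqrt d$. The canonical rule, introduced as a technical device, is therefore asymptotically better in the worst case than the rule it was meant to model.

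Third, for a fixed query there is no polynomial bound at all. With uniform data on a plane, one query can visit $2^{d-4}$ leaves (Theorem 6.2).

The lower bounds use specially chosen flats, a root cube centered at the origin, and large constants. They do not conflict with the experiments of [MM01] on randomly rotated flats. The upper bounds require the data to lie exactly on the flat or surface. We do not claim that the limiting bound for surfaces is tight.

Section 2 discusses earlier work, and Section 3 gives definitions. Sections 4 and 5 prove the upper bounds, and Section 6 proves the lower bounds.

## 2 Prior Work

The kd-tree is due to Bentley [Ben75], and its use for nearest neighbor searching to Friedman, Bentley and Finkel [FBF77]. Arya et al. [AMN+98] analyzed approximate searching through a packing property of the cells. Sliding-midpoint trees have such a property [MM99], with a constant exponential in $d$.

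Several other structures have guarantees in terms of intrinsic dimension, including those of Karger and Ruhl [KR02] and Beygelzimer, Kakade and Langford [BKL06]. For partition trees, Dasgupta and Freund [DF08] and Verma, Kpotufe and Dasgupta [VKD09] studied how quickly the cells shrink. Vempala [Vem12] showed that kd-trees adapt in this sense after a random rotation. Bazzani and Dasgupta [BD26] recently analyzed kd-tree search for full dimensional distributions, and they list low intrinsic dimension as an open problem.

The closest work is [MM01]. We take two ideas from it: counting cuts through an arrangement of $d$ hyperplanes in a $k$-flat, and treating slides as short chains. Lemma 3.1 is a form of the packing arguments in [MM99, MM01]. The new problem is that a sliding-midpoint tree can start a fresh arrangement in every subtree.

## 3 Background

Each node of the tree has a closed axis-parallel box, its *cell*, and a set of data points. The root cell is any box containing the data. A node with one point is a leaf. Any other node is split as follows.

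**Sliding-midpoint:** Choose a longest side of the cell, and let $x_i=c$ be its *midplane*. The two sides of the midplane are $x_i<c$ and $x_i\ge c$. If both contain data, cut there. Otherwise *slide* the cut to the nearest data coordinate. One point on the cut then becomes a leaf on the empty side, and the rest go to the other child.

Ties are broken arbitrarily unless stated otherwise. Every cut meets the convex hull of its node's data. In an internal child, the side that was split has at most half its former length.

Distances are measured in any Minkowski metric. Let $V$ be the number of leaves whose cells meet the nearest neighbor ball of the query. Priority search [AMN+98] visits no other leaves, and it visits all those that meet the interior of the ball.

We write $Q(q,r)$ for the cube $\{x:\|x-q\|_\infty\le r\}$. A distribution is *$\beta$-bounded* if its density, relative to the uniform distribution on its support, lies in $[1/\beta,\beta]$. Throughout, $d\ge2$, $1\le k\le d$, and
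$$f=\sum_{i=0}^k\binom di\le(d+1)^k .$$

Call a set *sparse* if any $d$ thresholds, one for each coordinate, divide it into at most $f$ nonempty classes. By the Sauer–Shelah lemma [Sau72, She72], this holds whenever no $k+1$ of the thresholds produce all $2^{k+1}$ classes. A $k$-flat is sparse. Indeed, any $k+1$ coordinates satisfy a nontrivial relation $\sum\lambda_ix_i=\text{const}$ on it, so the sign pattern of $\lambda$ and its opposite cannot both occur.

Let $C$ be a $k$-dimensional convex body on which $x_i$ has a range of length $w$. Then
$$\operatorname{vol}\{x\in C:|x_i-c|\le r\}\le\frac{2kr}{w}\operatorname{vol}C. \tag{1}$$
To see this, compare the slab with the two cones that join a largest section $x_i=\text{const}$ to the points where $x_i$ is extreme.

Fix a cube $Q=Q(q,r)$ and a number $s\ge4r$. A node is *live* if it is internal, its longest side exceeds $s$, and its cell meets $Q$. Ancestors of live nodes are live. A live node is a *fork* if its cut meets $Q$, and it *branches* if both children are live. A branching node is a fork whose cut did not slide.

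Let $P$ be the number of maximal paths of live nodes starting at the root. If the root is live, $P$ is one more than the number of branching nodes. Otherwise $P=0$.

**Lemma 3.1.** *Each of these paths has at most $2d$ forks, and $P\le2^d$. The number of leaves meeting $Q$ is at most $1+2dP$ plus the number of data points in $Q(q,r+s)$.*

**Proof** After the first fork in coordinate $i$ on a path, one end of side $i$ is within $r$ of $q_i$. Say it is the lower end. At a later live node that splits this side, the midpoint exceeds $q_i+r$, because $s\ge4r$.

If the cut also exceeds $q_i+r$, the node is not a fork, and the path keeps the same lower end. Otherwise the cut slid downward. Its upper child is a leaf, and in its lower child side $i$ has length at most $2r$, so no live node splits it again. Each coordinate therefore contributes at most two forks and one branching node to the path. This proves the first two claims.

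The maximal non-live nodes meeting $Q$ number at most one more than the forks. Each is either a leaf or has all its data in $Q(q,r+s)$. □

## 4 Points Clustered on Arbitrary Flats

Let $K$ be a $k$-dimensional compact convex subset of a $k$-flat. The analysis has three steps.

1. Each node has just one midplane that its parent did not have. A fresh arrangement can matter to the query only if this new midplane passes near it. Each such event creates at most $f$ paths.
2. By convexity, a random query that reaches a node is unlikely to be near its new midplane. When $s/r$ is a large multiple of $kdf$, this gives an inequality for $\mathbf E P$ in terms of itself that can be solved.
3. Leaves below scale $s$ are counted by their data points. There are roughly $(s/r)^k$ of these, which is the source of the exponent $k^2$.

For a node $u$ other than the root, consider the side of its cell that was split by its parent. Let $\ell(u)$ be the length of this side and $h(u)$ its midplane. Call $u$ *eligible* if $\ell(u)>s$ and $u$ has data on both sides of $h(u)$. Eligibility does not depend on the query. An eligible node is *marked* if it is live and $h(u)$ meets $Q$. Let $Y$ be the number of marked nodes.

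**Lemma 4.1.** *If the data set is sparse, then $P\le f(1+Y)$.*

**Proof** Assign each live node to its deepest marked ancestor, possibly itself, or to the root if it has none.

Suppose that $v$ branches in coordinate $i$. Let $v'$ be its highest ancestor with the same $i$th side. If $v'$ is not the root, then $h(v')$ contains the cut of $v$, and $v'$ is marked. Hence, if $v$ is assigned to $u$, then $u$ lies between $v'$ and $v$. It follows that the cut of $v$ lies on one of the $d$ midplanes of $u$.

Suppose that $t\ge1$ branching nodes are assigned to $u$. They are closed under lowest common ancestors. So exactly $t+1$ of their children have none of these $t$ nodes in their subtrees. Choose a data point from each such child. Any two chosen points are separated by a midplane of $u$, and therefore $t+1\le f$. Summing over $u$ gives $P\le1+(f-1)(1+Y)$. □

The next lemma assumes no randomness in the data.

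**Lemma 4.2.** *Let the data be any finite subset of $K$, let $r>0$, and put $s=16kdf\,r$. If $q$ is uniform in $K$, then $\mathbf E P\le2f$.*

**Proof** An eligible node $u$ is live exactly when $q$ belongs to the convex set
$$K_u=K\cap\bigl(\operatorname{cell}(u)+[-r,r]^d\bigr).$$
This set meets $h(u)$, since $u$ has data on both sides of it. It also meets the cut of the parent, since that cut meets the convex hull of the parent's data. These two hyperplanes are $\ell(u)/2$ apart. By (1),
$$\Pr[u\text{ is marked}]\le\frac{4kr}{\ell(u)}\Pr[u\text{ is live}]. \tag{2}$$

Group the eligible nodes by the coordinate of $h(u)$ and by the integer $j\ge0$ with $2^js<\ell(u)\le2^{j+1}s$. Since splitting at least halves a side, no member of a group is an ancestor of another. At most $P$ members of a group are therefore live. Summing (2),
$$\mathbf EY\le d\sum_{j\ge0}\frac{4kr}{2^js}\,\mathbf EP=\frac{\mathbf EP}{2f}.$$
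Lemma 4.1 now gives $\mathbf EP\le f+\frac12\mathbf EP$. □

The nearest neighbor radius depends on both the data and the query, so Lemma 4.2 does not apply to it directly. Let $\rho$ be the $L_\infty$ distance from the query to the data set.

**Lemma 4.3.** *Let $n\ge2$ data points be drawn from a $\beta$-bounded distribution on $K$, and a query from a possibly different one, all independently.*

*(a) For $\lambda\ge1$, the expected number of data points in $Q(q,\lambda\rho)$ is at most $\beta^2\lambda^k$.*

*(b) There are fixed $r_0<r_1$, with $\log(r_1/r_0)=O(kd+\log\beta)$, such that $\Pr[\rho\notin[r_0,r_1]]\le3\beta2^{-d}$.*

**Proof** (a) Fix $q$, and let $U(r)$ be the probability that a data point lies in $Q(q,r)$. Convexity gives $U(\lambda r)\le\beta^2\lambda^kU(r)$. Remove one data point, and let $\rho'\ge\rho$ be the distance to the rest. Since $U$ is continuous, $\mathbf EU(\rho')=1/n$. The removed point lies in $Q(q,\lambda\rho)$ with probability at most $\mathbf EU(\lambda\rho')\le\beta^2\lambda^k/n$.

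(b) Let $m(q,r)$ be the fraction of $K$ inside $Q(q,r)$. Let $M(r)$ be its maximum over $q\in K$, attained at $q^*$. Put $E=K\cap Q(q^*,r)$, and let $\Delta$ be the $L_\infty$ diameter of $K$. We need two estimates.

First, let $0<\theta<1$. If $q=(1-\theta)p+\theta q^*$ with $p\in K$, then $K\cap Q(q,r)$ contains $(1-\theta)p+\theta E$. Thus $m(q,r)\ge\theta^kM(r)$ outside a fraction $k\theta$ of $K$.

Second, suppose that $\lambda\ge2$ and $\lambda r\le\Delta$. Choose $p\in K$ at distance $\lambda r/2$ from $q^*$. The sets $(1-t)E+tp$, for multiples $t$ of $5/\lambda$ in $[0,1/2]$, are disjoint and lie in $Q(q^*,\lambda r)$. Hence $M(\lambda r)\ge\lambda2^{-k}M(r)/10$.

Choose $r_0$ with $\beta nM(r_0)=2^{-d}$. Then $\Pr[\rho<r_0]\le2^{-d}$. Put
$$\theta=2^{-d}/k,\qquad r_1=10\cdot2^{k+d}\beta^2d\,\theta^{-k}r_0.$$
If $r_1\ge\Delta$, then $\rho\le r_1$ always. Otherwise the two estimates give $m(q,r_1)\ge\beta d/n$, except with probability $\beta2^{-d}$. For such $q$, the cube $Q(q,r_1)$ is empty with probability at most $e^{-d}$. □

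**Theorem 4.1.** *Let $K$ be any $k$-dimensional compact convex set in $\mathbf R^d$. Draw $n\ge2$ data points and a query as in Lemma 4.3. For any root box, tie-breaking rule and Minkowski metric, the sliding-midpoint tree satisfies*
$$\mathbf EV=O\bigl(\beta^2(64kd^2f)^k\bigr).$$
*This is at most $\beta^2d^{O(k^2)}$, and it is $O(\beta^2d^{k^2+2k})$ for fixed $k$.*

**Proof** Let $r$ be the least power of two that is at least $d\rho$, and put $s=16kdf\,r$. The nearest neighbor ball lies in $Q(q,r)$, so Lemma 3.1 applies. We have $r+s\le64kd^2f\rho$. By Lemma 4.3(a), the expected number of data points in $Q(q,r+s)$ is at most $\beta^2(64kd^2f)^k$.

If $\rho\in[r_0,r_1]$, then $r$ is one of $O(kd+\log\beta)$ fixed values. For each of these values, condition on the data and apply Lemma 4.2. The expected number of paths for that value is at most $2\beta f$. If $\rho\notin[r_0,r_1]$, use $P\le2^d$. Altogether,
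$$\mathbf E[1+2dP]=O\bigl(\beta df(kd+\log\beta)\bigr),$$
which is within the stated bound. □

**Corollary 4.1.** *Under the same assumptions, the expected number of nodes, internal or leaf, that meet the nearest neighbor ball is at most $\beta^2d^{O(k^2)}\log(2\beta n)$.*

**Proof** Every such node is an ancestor of a leaf counted by $V$, so it suffices to bound the height. Apply Lemma 3.1 to a cube of radius $\Delta$ containing $K$. Every cut meets this cube, so a path has at most $2d$ internal nodes with a side longer than $4\Delta$. Below them, every $d$ splits halve the longest side.

By (1), all pairs of data points are at least $\Delta/(\beta kn^4)$ apart, except with probability $n^{-2}$. In that case the height is $O(d\log(\beta kn))$. In the exceptional case there are still fewer than $2n$ nodes. □

## 5 Points Clustered on Curved Surfaces

Let $\mathcal M$ be a finite union of $C^1$-embedded closed $k$-dimensional cubes in $\mathbf R^d$. This includes any finite union of compact smooth $k$-manifolds. "Uniform" now refers to surface measure.

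A point is *regular* if $\mathcal M$ is a $C^1$ manifold without boundary near it, and every $k$ coordinates are independent on its tangent space. We say that $\mathcal M$ is in *general position* if almost every point is regular.

In this section, constants written $C$ may depend on $\mathcal M$ and $d$. Let $\Delta$ be the $L_\infty$ diameter of $\mathcal M$. A cube of radius $t\le4\Delta$ centered on $\mathcal M$ has measure between $t^k/C$ and $Ct^k$. Fix a compact set $G$ of regular points whose uniform probability is at least $1-2^{-d-1}$.

**Lemma 5.1.** *Let $\mathcal M$ be in general position, let $r$ be sufficiently small, and put $s=32kdf\,r$. For any finite data set in $\mathcal M$ and a uniform query, $\mathbf EP\le2f+2$.*

**Proof** We first dispose of the cells that are large enough for curvature to matter. For $t\le4\Delta$, cover $\mathcal M$ by $Ct^{-k}$ cubes of radius $t/4$. By Lemma 3.1, each meets at most $d2^d$ internal nodes whose longest side is in $(t,2t]$. So there are at most $Ct^{-k}$ such nodes in all.

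The set $G$ is covered by finitely many patches on which any $k$ coordinates form a chart with bounded Jacobian. Hence, for $t\ge r$, each of these nodes is a fork for a set of queries in $G$ of measure at most $Ct^{k-1}r$. As in Corollary 4.1, at most $2d2^d$ internal nodes have a side longer than $4\Delta$, and each contributes at most $Cr$.

Call $q\in G$ *good* if it has no fork with a side longer than $Ar$. Summing over $t=Ar,2Ar,4Ar,\dots$, the other points of $G$ have measure at most $C/A+Cr$. Fix $A\ge32kdf$ so large that, for small $r$, the query is good with probability at least $1-2^{-d}$.

For a good query, the live nodes with a side longer than $Ar$ form a single path. Any other live nodes lie in the subtree of one node $v$, whose cell is contained in $Q(q,(A+1)r)$.

For small $r$, the data of $v$ are sparse. Any $k+1$ coordinates satisfy a linear relation $\lambda$ on the tangent space at $q$, with all $\lambda_i\ne0$. For nearby $x,x'\in\mathcal M$ this gives $\sum\lambda_i(x_i-x_i')=o(\|x-x'\|)$. If $x$ and $x'$ realized the sign pattern of $\lambda$ and its opposite, the sum would be $\sum|\lambda_i||x_i-x_i'|=\Omega(\|x-x'\|)$. These estimates are uniform on $G$. So Lemma 4.1 gives $P\le f(1+Y')$, where $Y'$ counts the marked nodes strictly below $v$.

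Now fix a node $u$ that is counted by $Y'$ for some good query $q_0$. Let $T$ be the tangent flat at $q_0$, and let $\pi$ be orthogonal projection onto $T$. Within distance $O(Ar)$ of $q_0$, the map $\pi$ is a chart of $\mathcal M$. It moves points by at most $\theta r$ and changes measure by a factor $1\pm\theta$, where $\theta\to0$ uniformly as $r\to0$.

Consider the convex sets $T_a=T\cap(\operatorname{cell}(u)+[-a,a]^d)$. The projection of the set of queries for which $u$ is live lies between $T_{(1-\theta)r}$ and $T_{(1+\theta)r}$. The set $T_{\theta r}$ is nonempty. Contracting $T_{(1+\theta)r}$ toward one of its points by the factor $1-2\theta$ maps it into $T_{(1-\theta)r}$. The two volumes thus differ by a factor of at most $(1-2\theta)^{-k}$.

As in Lemma 4.2, the width of $T_{(1+\theta)r}$ across $h(u)$ is at least $\ell(u)/2-2\theta r$. Applying (1) to this set shows that, for small $r$, inequality (2) holds for $u$ with $8$ in place of $4$.

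Put $Y'=0$ when the query is not good or $v$ does not exist. Summing as before gives $\mathbf EY'\le\mathbf EP/(2f)$. Queries that are not good contribute at most $2^{-d}2^d$ to $\mathbf EP$. Therefore $\mathbf EP\le1+f+\frac12\mathbf EP$. □

**Theorem 5.1.** *Let $\mathcal M$ be a finite union of $C^1$-embedded $k$-cubes in general position. Draw the $n$ data points from a fixed $\beta$-bounded distribution on $\mathcal M$, and the query from a possibly different one, all independently. Then*
$$\limsup_{n\to\infty}\mathbf EV=O\bigl(\beta^2(128kd^2f)^k\bigr),$$
*with an absolute implied constant.*

**Proof** We check the limiting form of Lemma 4.3.

For (a), fix $\lambda$. The function $U$ is continuous, because coordinate hyperplanes have measure zero in $\mathcal M$. The ratio $U(\lambda r)/U(r)$ is bounded uniformly in $q$ and $r$. At a regular point it is at most $2\beta^2\lambda^k$ for all small $r$, and $\rho'$ exceeds any fixed radius with exponentially small probability. By dominated convergence, (a) holds in the limit with an extra factor of two.

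For (b), a central section of $Q(q,r)$ by a $k$-flat lies between the Euclidean balls of radii $r$ and $\sqrt d\,r$. So for $q\in G$ and small $r$, the uniform measure of $Q(q,r)$ lies between $cr^k$ and $4d^{k/2}cr^k$, where $c$ is independent of $q$. It follows that, except with probability $O(\beta2^{-d})$, the distance $\rho$ lies in an interval $[r_0,r_1]$ with $r_1\to0$ and $\log(r_1/r_0)=O(d+\log\beta)$.

The proof of Theorem 4.1 now applies, with Lemma 5.1 in place of Lemma 4.2. □

## 6 Lower Bounds

Both constructions use one effect. Once both ends of a side have slid, its midplane is centered on the data of the current node, however thin that node has become. A single coordinate can then cut all of many thin parallel nodes.

We specify a flat $F$ by listing the $d$ coordinates as affine functions of $k$ parameters. Each parameter is itself a coordinate, and volume is measured in the parameters. A *sample of intensity $\nu$* in a region $K'$ consists of $\lceil\nu\operatorname{vol}K'\rceil$ independent uniform points. In both constructions no coordinate is constant on $F$, and no axis is parallel to $F$.

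We describe a path by choosing, at each split, a side of the midplane that contains data. After a slide, the path continues to the child with the remaining points. The *region* of a node is the part of $F$ on all the chosen sides. Its data are the sample points in its region, except for at most one lost at each split.

The root is $[-W,W]^d$. Its first $d$ splits treat each coordinate once, with midplane at $0$, and we always choose the nonnegative side. The region is then $R=F\cap[0,\infty)^d$, which will be a bounded box in the parameters. If $W$ exceeds three times every coordinate on $R$, the next $d$ splits slide all upper ends down to the data. We call these $2d$ splits the *opening*.

### 6.1 Random queries

Let $m=\lfloor k/100\rfloor$ and $D=\lfloor d/k^2\rfloor$, and assume that both exceed a sufficiently large absolute constant. The parameters are $x_1,\dots,x_m$, $z_1,\dots,z_m$ and $y_1,\dots,y_{k-2m}$.

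The $z$ directions are thin. Stage $t$ uses up the direction $x_t$ in order to divide each $z$ direction into $D$ parts. The $y$ directions stay long, so that the thin pieces still contain data.

Put
$$a_t=100^{-t},\qquad w_t=D^{-m/10}(4D)^{-t},\qquad\varepsilon=D^{-2m},\qquad b=a_m/2.$$
For $1\le t\le m$, *group $t$* consists of the following coordinates.

- Two *selectors*: $x_t+8a_t$ and $x_t+4a_t$.
- Two *gates*: $\frac18\bigl(x_t+6a_t-2(w_t\pm5\varepsilon)\bigr)$.
- Two *walls*: $x_t$ and $20a_t-x_t$.
- The *blades*: $x_t+(w_0-z_i)/j$, for $1\le i\le m$ and $1\le j\le D+1$.

The other coordinates are $z_i$, $w_0-z_i$, $y_i$ and $b-y_i$. There are fewer than $d$ coordinates so far, and we pad with copies of $y_1$. The selectors and gates get the lowest indices. Within a group, they are ordered by increasing value of the $x_t$ at which they vanish. Ties between sides go to the lowest index.

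The box $R$ is given by $0\le x_t\le20a_t$, $0\le z_i\le w_0$ and $0\le y_i\le b$. Let $R^+$ be the box obtained by extending each $x_t$ down to $-9a_t$. Let $K\subset F$ be a Euclidean cube of side $2\sqrt d$ containing $R^+$. Any root $[-W,W]^d$ containing $K$ has $W\ge1$, which suffices for the opening.

Set $\delta=3dw_0$ and $\nu=(2\delta)^{-k}/8$. Since $100m\le k\le200m$, and $m$ and $D$ are large,
$$(2\delta)^{-k}\ge D^{5m^2},\qquad(b/2)^k\ge D^{-m^2/10},\qquad\operatorname{vol}K\le(2\sqrt d)^k\le D^{m^2/10}. \tag{3}$$
Also, $w_0/a_m$ and $mD\varepsilon/w_m$ are smaller than any absolute constant that we need.

Call the sample *dense* if both of the following hold.

- Every axis-parallel cube of side $\varepsilon$ in the $(x,z)$-projection of $R^+$ contains the projections of more than $7d$ sample points of $R^+$.
- For each $i$, more than $7d$ sample points of $R$ have $y_i<b/4$, and more than $7d$ have $y_i>3b/4$.

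A grid of side $\varepsilon/2$ has at most $D^{5m^2}$ cubes in this projection. By (3), each receives at least $D^{m^2/2}$ points in expectation, as does each set in the second condition. By Chernoff's bound, the sample is dense with probability at least $3/4$.

Assume that it is dense. Our paths split each coordinate at most six times, so the points lost to slides never empty one of these sets.

Because of their order, the first cuts of the selectors and gates all have data on both sides. So after the opening, their lower ends are exactly $0$, and their upper ends correspond to values of $x_t$ in $[20a_t-\varepsilon,20a_t]$. The side of every coordinate involving $y_i$ covers the range $b/4\le y_i\le3b/4$.

Let $\eta_t=C_0tD\varepsilon$, where $C_0$ is a large absolute constant. We may assume $\eta_m\le w_m/10$. For $c\in\mathbf R^m$, a node has *type $(t,c)$* if it satisfies two conditions.

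1. For each $u\le t$ there is an interval $I_u$, of length at least $\varepsilon$ and lying within $6\varepsilon$ of $7a_u+w_u$, such that the node's region lies between the two boxes
$$B^\pm=\{p\in R:\ x_u\in I_u\text{ for }u\le t,\ \ |z_i-c_i|\le w_t/2\pm\eta_t\text{ for all }i\}.$$
2. The sides in groups $1,\dots,t$ have length $O(w_0)$, and all other sides are as they were after the opening.

The opening ends at a node of type $(0,c)$ with every $c_i=w_0/2$.

**Lemma 6.1.** *Let $1\le t\le m$, and suppose that the construction has reached a node of type $(t-1,c)$. For each $(j_1,\dots,j_m)\in\{1,\dots,D\}^m$, this node has a descendant of type $(t,c')$, where $c_i'=c_i+(j_i+\frac12)w_t$. None of these $D^m$ descendants is an ancestor of another.*

**Proof** Measure lengths in units of $a_t$, and describe each side in group $t$ by the corresponding range of $x_t/a_t$. The figures below are accurate to $O(w_0/a_t)$, which is too small to change the order of the steps.

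The selectors start with ranges $[-8,20]$ and $[-4,20]$. The walls and blades start with $[0,20]$. The gates have range $[-6,20]$, but length only $26/8$. All sides outside the group have length at most $1/2$. The splits therefore occur in the following order.

1. *Lengths 28 and 24.* The selectors cut at $6$ and $8$. Choose the part between the cuts. Its ends are $x_t=6a_t+O(\varepsilon)$ and $x_t=8a_t+O(\varepsilon)$.
2. *Length 20.* The walls and blades have midpoint $10$. They slide, leaving $[0,8]$.
3. *Lengths 14 and 12.* The selectors slide, leaving $[6,8]$.
4. *Length 8.* The walls and blades have midpoint $4$. They slide, leaving $[6,8]$.
5. *Length $26/8$.* The gates cut within $\varepsilon/2$ of $x_t=7a_t+w_t\pm5\varepsilon$. Choose the interval $I_t$ between the cuts.
6. *Length 2.* Each selector, wall and blade is split once.

We examine the last step in the original units. Both ends of every blade were reset in steps 2 and 4. By density and condition 1, the midpoint of blade $(i,j)$ is
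$$7a_t+\frac{w_0-c_i}{j}$$
with an error of at most $\eta_{t-1}/j+O(\varepsilon)$. Where $x_t\in I_t$, its midplane therefore satisfies
$$|z_i-(c_i+jw_t)|\le\eta_{t-1}+O(D\varepsilon)<\eta_t.$$
The midplanes of the selectors and walls are at $x_t=7a_t+O(\varepsilon)$, and so they miss $I_t$.

The inner box $B^-$ for $(t,c')$ thus lies on one side of every midplane in step 6. It lies inside the previous inner box, because $w_{t-1}=4Dw_t$. Always choose its side. Blades $(i,j_i)$ and $(i,j_i+1)$ then confine the region to $B^+$. This gives condition 1.

Every side in the group now has length about $a_t$ or $13a_t/8$, with all the data within $O(w_0)$ of one end. Each is split once more. These splits are slides, and they give condition 2.

Finally, each descendant has data with $z$ near its own $c'$, and such points lie outside the regions of the others. □

**Theorem 6.1.** *There are absolute constants $k_0$, $C$ and $\gamma>0$ with the following property. For $k\ge k_0$ and $d\ge Ck^2$, there are a $k$-flat $F\subset\mathbf R^d$, a cube $K\subset F$ and an intensity $\nu$ as follows.*

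*Sample any cube $K'$ with $K\subseteq K'\subset F$ at intensity $\nu$. Build the sliding-midpoint tree from any root $[-W,W]^d$ containing $K'$, breaking ties by lowest index. For a query uniform in $K$, in any Minkowski metric,*
$$\mathbf EV\ge(d/k^2)^{\gamma k^2}.$$

**Proof** For a dense sample, Lemma 6.1 gives $D^{m^2}$ nodes of types $(m,\cdot)$ with disjoint subtrees. Consider the queries satisfying
$$|x_t-7a_t|\le w_0,\qquad0\le z_i\le w_0,\qquad b/4\le y_i\le3b/4$$
for all $t$ and $i$. By (3), they have probability at least $w_0^{2m}(b/2)^k/\operatorname{vol}K\ge D^{-2m^2/5}$.

Fix such a query and one of these nodes. Every coordinate of the query that involves some $y_i$ lies in the corresponding side of the cell. Every other coordinate differs by at most $3w_0$ from that of a data point of the node. Hence the cell, and therefore some leaf below it, is within distance $\delta$ of the query.

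The expected number of sample points in $Q(q,\delta)$ is at most $2\nu(2\delta)^k=1/4$. So with probability at least $1/2$, the sample is dense and the nearest neighbor is farther than $\delta$. Therefore $\mathbf EV\ge\frac12D^{3m^2/5}$. □

With $K'=K$, the data and query have the same uniform distribution. Letting $K'$ grow around the fixed query region $K$ gives the limiting model of [MM01]. The ball of radius $\delta$ holds fewer than one point on average, so the bound also applies to their unit ball.

**Corollary 6.1.** *For large $k$ and $d\ge k^3$, consider data and queries uniform on a $k$-dimensional convex body in $\mathbf R^d$. The supremum of $\mathbf EV$ over bodies, sample sizes, root cubes and tie-breaking rules is $d^{\Theta(k^2)}$.*

### 6.2 A fixed query

If the query may be chosen, one long direction can be reused at many widely separated scales.

**Theorem 6.2.** *For every sufficiently large $d$, there are a plane $F\subset\mathbf R^d$, a point $q\in F$ and an intensity $\nu$ with the following property. Sample any sufficiently large square centered at $q$ at intensity $\nu$, and use any root $[-W,W]^d$ containing it. Then the query $q$ has $V\ge2^{d-4}$ with probability at least $1/2$, for any tie-breaking rule and Minkowski metric.*

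**Proof** Let $T=d-4$. For $1\le t\le T$, put
$$b_t=60d\cdot10^{T-t},\qquad g_t=\tfrac32\,2^{-b_t},\qquad e_t=2b_t+\tfrac12\sum_{u\ge t}b_u-2(t-1).$$
Then $2.4b_t\le e_t\le2.6b_t$, and for $t<T$,
$$e_t-b_t-2=e_{t+1}+13b_{t+1}. \tag{4}$$
The parameters are $x$ and $z$. The coordinates are
$$x,\qquad1-2^{-e_1}x,\qquad z,\qquad1-z,\qquad\xi_t=z+g_tx\quad(1\le t\le T).$$
Thus $R=[0,2^{e_1}]\times[0,1]$.

Take $\nu=1/(128d^2)$ and $\varepsilon=2^{-10d}$. By Chernoff's bound on a grid, with probability at least $3/4$ every axis-parallel $2^{20d}\times\varepsilon$ rectangle in $R$ contains more than $20^d$ sample points. Assume this. Our paths have length $O(de_1)$, far less than $20^d$, so slides never empty such a rectangle.

*The path in $x$.* Let $J_{e_1}$ be the side of $x$ after the opening. Its ends are within $2^{20d}$ of $0$ and $2^{e_1}$. Define $J_{e-1}$ to be the left half of $J_e$, except that it is the right half when
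$$e\in\{e_t-1,\ e_t-2,\ e_t-b_t,\ e_t-b_t-1\}\quad\text{for some }t.$$
All our paths follow these intervals. We say that a node is at *level $e$* when its $x$ side is $J_e$, whose length is about $2^e$. We stop at level $e_T-2b_T-1\ge24d-1$. The regions will contain strips of width at least $2^{-d}$ along all of $J_e$, so no cut in $x$ slides.

*The other sides.* Say that $\xi_t$ *fits* $J_e$ if its side is $g_tJ_e$, up to an error of at most $2$ at each end. We use this only for $e\ge e_t-b_t-1$, where the error is negligible compared with the length. After the opening, every $\xi_t$ fits $J_{e_1}$.

A side is split at the first level whose interval is shorter than that side. So if $\xi_t$ fits $J_e$, it is next split at level $e-b$, where $b=b_t$. Three cases arise, according to the relative position of the left end of $J_{e-b}$ in $J_e$.

- *Position $0$.* The upper end slides, and $\xi_t$ fits $J_{e-b}$.
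- *Position $3/8$.* The upper end slides, leaving length about $\frac9{16}2^{e-b}$. The lower end then slides at level $e-b-1$. Now $\xi_t$ fits $J_{e-b}$ if $J_{e-b-1}$ is a left half, and it fits $J_{e-b-1}$ otherwise.
- *Position $3/4$.* The lower end slides, leaving length about $\frac38 2^{e-b}$. The upper end then slides at level $e-b-2$. If both intervening halves are left halves, $\xi_t$ fits $J_{e-b-2}$.

By induction on $t$, every $\xi_u$ with $u\ge t$ comes to fit $J_{e_t}$ through slides alone. For the inductive step, let $u>t$. The second case, followed by repetitions of the first, takes $\xi_u$ from $J_{e_t}$ to $J_{e_t-b_t}$, because $b_u$ divides $b_t$. The third case, followed by repetitions of the first, takes it on to $J_{e_{t+1}}$, by (4).

For $\xi_t$ itself, the second case resets both ends and makes it fit $J_{e_t-b_t-1}$. Its next split is at level $e_t-2b_t-1$, and we call this split *stage $t$*. By (4), this level exceeds $e_{t+1}$. So stage $t$ precedes the last two resets of $\xi_{t+1}$.

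*Each stage doubles the number of nodes.* We claim that after stage $t$ there are $2^t$ nodes, whose regions are the strips $j2^{-t}\le z\le(j+1)2^{-t}$ over the current interval $J_e$, up to an error of $O(t\varepsilon)$ in $z$.

Take a strip from stage $t-1$, with nominal center $z_0$. Let $x_0$ be the center of $J_{e_t-b_t-1}$. Both ends of $\xi_t$ were reset inside this strip, and $g_t2^{20d}\le\varepsilon$. So its midpoint is $z_0+g_tx_0$, up to the strip's own error plus $O(\varepsilon)$.

At stage $t$, the current interval has left end $x_0$, and $g_tx$ varies by less than $\varepsilon$ along it. The cut therefore bisects the strip lengthwise, and we follow both children. In each child, the next split of $\xi_t$ is a slide that leaves length at most $2$. That side is not split again on our paths. This proves the claim.

*The query.* Let $q$ have $z=1/2$. For its $x$ value, take the center of the interval obtained from $[0,2^{e_1}]$ by our sequence of halvings. This value lies in the $x$ side of all $2^T$ final nodes. Every other coordinate of $q$ is within $2$ of the corresponding side. So all these cells are within distance $2d$ of $q$. Finally, $Q(q,2d)$ contains a sample point with probability at most $2\nu(4d)^2=1/4$. □
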